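# EXACT OPTIMALITY OF RANDOMIZED GENERALIZED LINEAR COORDINATE-DESCENT MESSAGE-PASSING FOR SMOOTH STRONGLY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the generalized linear coordinate-descent (GLiCD) algorithm of Zhang and Heusdens when the edges are updated at random, each with probability $p$ per iteration and no two adjacent edges at once. The objective is first rewritten so that its self-potentials are quadratic, with curvature $\mu$. In this form the algorithm converges almost surely for any positive feedback weights, one per node, without diagonal dominance. If $\mu>0$, the convex edge-potentials have $\kappa\mu$-Lipschitz gradients and the degrees are at most $\Delta\ge2$, then explicit weights give a mean squared error of order $(1-p\rho)^t$, where

$$\rho=\frac{2}{1+\sqrt{(\kappa+1)\frac{(\Delta-1)\kappa+1}{\Delta\kappa+1}}}.$$

For every $\Delta$ and $\kappa$, no algorithm that communicates over the same activated edges can guarantee a larger $\rho$ uniformly in the graph size, even with unlimited messages and a global clock.

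*Index Terms*— Convex optimization, message passing, randomized coordinate descent, lower bounds

## 1. INTRODUCTION

Suppose the nodes of an undirected graph $G=(V,E)$ must jointly solve

$$\min_{x\in\mathbb R^{|V|}} f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j),\tag{1}$$

where all the local functions are convex. The min-sum algorithm does so by exchanging functions, and it converges under scaled diagonal dominance [1, 2]. Zhang and Heusdens [3] replaced these functions by linear ones and stabilized the iteration by feeding back earlier estimates. They stated a convergence theorem for the resulting GLiCD algorithm that requires diagonal dominance and feedback weights at least as large as the edge curvatures. Quadratic objectives are treated in [4, 5]. More recently, Ding, Maros and Scutari [6] obtained guarantees for a different, damped scheme built on clusters of nodes.

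Linear messages were introduced to save computation and bandwidth, and one expects to pay for this in speed. We ask how much is lost. A GLiCD update is a joint minimization by the two ends of one edge, so we pose the question for networks whose edges wake up at random. We say that an algorithm has *exponent* $\rho$ if its mean squared error is of order $(1-p\rho)^t$, where $p$ is the probability that a given edge is active.

The best guarantees we know in this setting come from outside message passing. Let $\kappa$ be the ratio of edge smoothness to node curvature, and activate one edge at a time. Accelerated coordinate descent [7], applied to the dual problem, has exponent $1/\sqrt{\kappa+1}$. For Point-SAGA [8], the analysis in [9] gives an exponent that tends to $2/(1+\sqrt{\kappa+1})$ on large graphs. Both methods change the variables of inactive nodes, so a network implementation needs a common iteration counter. The continuized method of [10] accelerates consensus problems using a common clock instead. Lower bounds for distributed optimization that match up to constant factors are given in [11, 12].

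In this paper we show that, in the worst case, linear messages lose nothing. For quadratic self-potentials and smooth convex edge-potentials, we determine the optimal exponent for every maximum degree and every $\kappa$, and we show that GLiCD attains it. This exponent exceeds both of the above at every finite degree. To set its weight, a node needs only its own degree and two curvature bounds. Other self-potentials are handled by sharing their non-quadratic part among the adjacent edges.

Both proofs build on familiar ideas. The upper bound combines a quadratic storage function with cocoercivity, as in [8, 9, 13]. The lower bound uses a chain along which information must travel, as in [11, 12, 14]. What is new is an exact energy identity for GLiCD and a branching chain that matches it.

## 2. PROBLEM FORMULATION

We assume that each $f_i$ is strictly convex, each $f_{ij}$ is convex, all are continuously differentiable, and $f$ has a minimizer $x^*$, which is then unique. This covers the solvable pairwise separable convex programs of [1, 3]. Node $i$ has neighbor set $N(i)$ and degree $d_i\ge1$. Norms are Euclidean.

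Choose $\mu\ge0$ and $y_i\in\mathbb R$ such that

$$f_i(x_i)=\tfrac{\mu}{2}x_i^2-y_ix_i+r_i(x_i)$$

with every $r_i$ convex. The choice $\mu=0$ is always possible. Setting $\phi_{ij}=f_{ij}+r_i/d_i+r_j/d_j$ gives the *normal form*

$$f(x)=\sum_{i\in V}\Big(\frac{\mu}{2}x_i^2-y_ix_i\Big)+\sum_{(i,j)\in E}\phi_{ij}(x_i,x_j).\tag{2}$$

We always apply GLiCD to this decomposition.

**Definition 2.1** (Smooth Program): For $\mu,L>0$ and $\Delta\ge2$, the class $\mathcal P(\Delta,\mu,L)$ consists of the problems (2) in which all degrees are at most $\Delta$ and every $\phi_{ij}$ is convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

For example, if every $\nabla f_{ij}$ is $L_0$-Lipschitz and $0<\mu\le f_i''\le M$, one may take $L=L_0+M-\mu$.

**Definition 2.2** (Random Schedule): A random schedule with rate $p>0$ is an independent, identically distributed sequence of matchings of $G$, each of which contains any given edge with probability $p$. The edges of the $t$-th matching are *active* at iteration $t$.

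Activating one uniformly chosen edge gives $p=1/|E|$. Activating a uniformly chosen class of a proper edge coloring with $\Delta+1$ colors gives $p=1/(\Delta+1)$. We call $1/p$ iterations a *sweep*. On average, a sweep updates each edge once.

## 3. RANDOMIZED GLICD ALGORITHM

### 3.1. Message updating expressions

For each $j\in N(i)$, node $i$ stores an estimate $\hat x_i^j$ and the slope $z_{ji}$ of a linear message from $j$. It uses one constant weight $\eta_i>0$ for all its neighbors. Define

$$F_i^j(x_i)=\frac{\mu}{2}x_i^2-y_ix_i+\sum_{k\in N(i)\setminus j}\Big(z_{ki}x_i+\frac{\eta_i}{2}(x_i-\hat x_i^k)^2\Big).$$

An active edge $(i,j)$ performs the update of [3]:

$$(\hat x_i^j,\hat x_j^i)\leftarrow\arg\min_{x_i,x_j}\ F_i^j(x_i)+F_j^i(x_j)+\phi_{ij}(x_i,x_j),\tag{3}$$

$$(z_{ji},z_{ij})\leftarrow\nabla\phi_{ij}(\hat x_i^j,\hat x_j^i).\tag{4}$$

Nothing else changes. The initial estimates are arbitrary, and the initial slopes are computed from them by (4).

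It is convenient to put

$$c_i=\mu+(d_i-1)\eta_i,\qquad Z_i=c_i+\eta_i,\qquad h_{ji}=\eta_i\hat x_i^j-z_{ji}.$$

The optimality condition of (3) with respect to $x_i$ says that, after the update,

$$Z_i\hat x_i^j=y_i+\sum_{k\in N(i)}h_{ki}.\tag{5}$$

We therefore take $\tilde x_i=(y_i+\sum_k h_{ki})/Z_i$ as the output of node $i$. Once the node has taken part in an update, $\tilde x_i$ is its most recent estimate.

Let $(z_{ji}^*,z_{ij}^*)=\nabla\phi_{ij}(x_i^*,x_j^*)$, and define the errors

$$\varepsilon_{ji}=h_{ji}-(\eta_ix_i^*-z_{ji}^*),\qquad w_{ij}=\sum_{k\in N(i)\setminus j}\varepsilon_{ki},\qquad e_i=\tilde x_i-x_i^*.$$

Since $\mu x_i^*-y_i+\sum_kz_{ki}^*=0$, we have

$$Z_ie_i=\sum_{k\in N(i)}\varepsilon_{ki}.\tag{6}$$

The minimizer in (3) exists and is unique. This is clear if $\mu>0$. If $\mu=0$, put $\xi=x-x^*$. Up to a constant, the objective in (3) is

$$\big[\phi_{ij}-z_{ji}^*x_i-z_{ij}^*x_j\big]+\big[\tfrac{c_i}{2}\xi_i^2-w_{ij}\xi_i\big]+\big[\tfrac{c_j}{2}\xi_j^2-w_{ji}\xi_j\big].$$

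The first bracket is strictly convex and has a minimizer, so it is coercive. The other two are convex and bounded below, because $c_i=0$ forces $d_i=1$ and $w_{ij}=0$.

### 3.2. On convergence of the algorithm

Our first result needs no diagonal dominance, no curvature bound and no threshold on the weights.

**Theorem 3.1** *Under the assumptions of Section 2, apply (3)-(4) to the normal form (2) with a random schedule. For any weights $\eta_i>0$ and any initial estimates, $\hat x_i^{j(t)}\to x_i^*$ almost surely for all $i\in V$ and $j\in N(i)$.*

To state the rate, define for $d\ge1$

$$\sigma_d=\sqrt{(\kappa+1)\frac{(d-1)\kappa+1}{d\kappa+1}},\qquad \rho_d=\frac{2}{1+\sigma_d}.\tag{7}$$

As $d$ grows, $\rho_d$ decreases strictly from $\rho_1=1$ to $2/(1+\sqrt{\kappa+1})$.

**Theorem 3.2** *Apply (3)-(4) to a problem in $\mathcal P(\Delta,\mu,L)$ with a random schedule of rate $p$ and the weights*

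$$\eta_i=\frac{L\,\sigma_{d_i}}{\sigma_{d_i}+1+(d_i-1)\kappa}.\tag{8}$$

*Start from $\hat x_i^{j(0)}=x_i^0$, where $x^0\in\mathbb R^{|V|}$ is arbitrary. Then, for all $t\ge0$,*

$$\mathbb E\|\tilde x^{(t)}-x^*\|^2\le C\,(1-p\rho_\Delta)^t\,\|x^0-x^*\|^2,\tag{9}$$

*where $C$ depends only on $\Delta$ and $\kappa$.*

### 3.3. Proofs of the theorems

Both theorems follow from one identity. Fix a parameter $\ell\ge0$. Let $\varepsilon_i=(\varepsilon_{ji})_{j\in N(i)}$, and let $\varepsilon_i^\perp$ be its component orthogonal to the all-ones vector $\mathbf 1$. Define the nonnegative quantities

$$W_i=\frac{\mu(1+\ell c_i)+c_i(d_i+\ell\mu)}{2d_i}\,e_i^2+\frac{1+2\ell c_i}{2Z_i}\|\varepsilon_i^\perp\|^2,\tag{10}$$

$$D_i=\frac{\mu(d_i+\ell\mu)}{d_i}\,e_i^2+\ell\,\|\varepsilon_i^\perp\|^2,\tag{11}$$

and let $W=\sum_iW_i$.

For each edge $(i,j)$, consider the values that (3)-(4) would produce from the current state. Let $\xi_{ij}\in\mathbb R^2$ be the error of the two new estimates, and let $\gamma_{ij}\in\mathbb R^2$ be the error of the two new slopes. Put

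$$S_{ij}=\langle\xi_{ij},\gamma_{ij}\rangle-\ell\|\gamma_{ij}\|^2.$$

If $\ell=0$, then $S_{ij}\ge0$ by convexity. If $\nabla\phi_{ij}$ is $L$-Lipschitz and $\ell=1/L$, then $S_{ij}\ge0$ is the cocoercivity inequality [14, Theorem 2.1.5].

**Lemma 3.1** *For all positive weights and every $\ell\ge0$, the expectation given the first $t$ iterations satisfies*

$$\mathbb E_t\,W^{(t+1)}=W^{(t)}-p\sum_{i\in V}D_i^{(t)}-p\sum_{(i,j)\in E}S_{ij}^{(t)}.\tag{12}$$

*Proof.* Fix a node $i$ and drop its index, writing $\varepsilon_j$ for $\varepsilon_{ji}$ and $w_j$ for $w_{ij}$. Put $a=1+\ell c$, $b=1-\ell\eta$ and $B=\mathbf 1\mathbf 1^T-I$, so that $w=B\varepsilon$. Define

$$P=cI-\eta B,\qquad Q=aI+bB.$$

On $\mathbf 1$, the matrices $P$ and $Q$ have eigenvalues $\mu$ and $d+\ell\mu$. On its orthogonal complement they have eigenvalues $Z$ and $\ell Z$. By (6), the component of $\varepsilon$ along $\mathbf 1$ has squared norm $Z^2e^2/d$. Hence

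$$Z^2D_i=\varepsilon^TPQ\,\varepsilon=\sum_j(c\varepsilon_j-\eta w_j)(a\varepsilon_j+bw_j),\tag{13}$$

$$Z^2W_i=\tfrac12\varepsilon^T(aP+cQ)\varepsilon=ca\|\varepsilon\|^2+\tfrac12(cb-\eta a)\,\varepsilon^TB\varepsilon.\tag{14}$$

An update of $(i,j)$ replaces $\varepsilon_j$ by some $\varepsilon_j'$ and leaves the other components unchanged. By (14), the resulting change $\delta_j$ in $W_i$ satisfies

$$Z^2\delta_j=ca(\varepsilon_j'^2-\varepsilon_j^2)+(cb-\eta a)\,w_j(\varepsilon_j'-\varepsilon_j).\tag{15}$$

Let $\xi$ and $\gamma$ be the components of $\xi_{ij}$ and $\gamma_{ij}$ at node $i$. Equations (5)-(6) and the relation $\varepsilon_j'=\eta\xi-\gamma$ give

$$Z\xi=w_j+\varepsilon_j',\qquad Z\gamma=\eta w_j-c\varepsilon_j'.$$

The contribution $s_j=\gamma(\xi-\ell\gamma)$ of node $i$ to $S_{ij}$ therefore satisfies

$$Z^2s_j=(\eta w_j-c\varepsilon_j')(bw_j+a\varepsilon_j')=\eta b\,w_j^2-(cb-\eta a)\,w_j\varepsilon_j'-ca\,\varepsilon_j'^2.\tag{16}$$

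When (15) and (16) are added, every term containing $\varepsilon_j'$ cancels:

$$Z^2(\delta_j+s_j)=-(c\varepsilon_j-\eta w_j)(a\varepsilon_j+bw_j).$$

By (13), it follows that $\sum_j\delta_j=-D_i-\sum_js_j$. At most one edge at $i$ is active, and each is active with probability $p$. The expected change in $W_i$ is thus $p\sum_j\delta_j$. Summing over $i$ proves (12). ∎

*Proof of Theorem 3.1.* Take $\ell=0$. Since $W\ge0$, summing (12) over $t$ shows that $\sum_tD_i^{(t)}$ and $\sum_tS_{ij}^{(t)}$ have finite expectations. Almost surely, then, all $D_i^{(t)}$ and $S_{ij}^{(t)}$ tend to zero, and every edge is active infinitely often.

If $\mu>0$, then $D_i=\mu e_i^2$ gives $\tilde x_i^{(t)}\to x_i^*$. Each $\hat x_i^j$ equals the value of $\tilde x_i$ just after the last activation of $(i,j)$, so it converges too.

If $\mu=0$, let $x$ be the new value of $\hat x_i^j$ that (3) would produce. The definition of $\phi_{ij}$ gives

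$$S_{ij}\ge(x-x_i^*)\big(f_i'(x)-f_i'(x_i^*)\big)/d_i.$$

Since $f_i'$ is strictly increasing, the right-hand side is bounded away from zero outside any neighborhood of $x_i^*$. Thus the candidate values converge to $x_i^*$, and so do the stored ones. ∎

*Proof of Theorem 3.2.* Dividing $f$ and the weights by $\mu$ does not change the estimates. We may therefore assume $\mu=1$, and we take $\ell=1/\kappa$. We claim that the weights (8) give

$$D_i=\rho_{d_i}W_i\qquad\text{for every } i.\tag{17}$$

Drop the index $i$, and put $\sigma=\sigma_d$ and $R=(d-1)\kappa+1$. Comparing the coefficients in (10) and (11), we must show that

$$c+\frac{\kappa+c}{R+\kappa}=1+\sigma,\qquad \frac{\kappa+2c}{Z}=1+\sigma.\tag{18}$$

By (7) and (8), we have $\sigma^2(R+\kappa)=R(\kappa+1)$ and

$$\eta=\frac{\kappa\sigma}{\sigma+R},\qquad c=\frac{R(1+\sigma)}{\sigma+R},\qquad Z=\frac{R+\sigma(R+\kappa)}{\sigma+R}.$$

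It follows that

$$(R+\kappa)(1+\sigma-c)=\frac{(R+\kappa)\sigma(1+\sigma)}{\sigma+R}=\frac{\sigma(R+\kappa)+R(\kappa+1)}{\sigma+R}=\kappa+c,$$

$$(1+\sigma)Z=\frac{R+\sigma(2R+\kappa)+R(\kappa+1)}{\sigma+R}=\kappa+2c.$$

This proves (18), and hence (17). Since $S_{ij}\ge0$ and $\rho_{d_i}\ge\rho_\Delta$, Lemma 3.1 yields

$$\mathbb E\,W^{(t)}\le(1-p\rho_\Delta)^t\,W^{(0)}.\tag{19}$$

It remains to compare $W$ with the errors. We have $W_i\ge D_i\ge e_i^2$, so $W\ge\|\tilde x-x^*\|^2$.

At time zero, put $\xi=x^0-x^*$, and let $g_i$ be the vector of slope errors at node $i$. Then $\varepsilon_i=\eta_i\xi_i\mathbf 1-g_i$, and the Lipschitz condition gives $\sum_i\|g_i\|^2\le\Delta\kappa^2\|\xi\|^2$. Also $\|\varepsilon_i^\perp\|\le\|g_i\|$. By (6) and $Z_i=1+d_i\eta_i$, we have $e_i^2\le2\xi_i^2+2\Delta\|g_i\|^2$. Inserting these bounds into $W^{(0)}\le\sum_iD_i^{(0)}/\rho_\Delta$ proves (9) with

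$$C=\big[2(1+1/\kappa)(1+\Delta^2\kappa^2)+\Delta\kappa\big]/\rho_\Delta.\qquad∎$$

## 4. OPTIMALITY OF THE CONVERGENCE RATE

We now compare GLiCD with all methods that respect the schedule.

**Definition 4.1** (Network Algorithm): In a network algorithm, every node may know the graph, $\mu$, $L$, all the functions $\phi_{ij}$, the entire schedule, the current iteration and any shared random numbers. Initially, only node $i$ knows $y_i$. At each iteration, the two ends of an active edge may exchange everything they know. The output $\tilde x_i^{(t)}$ is any function of what node $i$ knows after $t$ iterations.

**Theorem 4.1** *Let $\Delta\ge2$, $\mu,L>0$ and $n\ge1$, and put $\rho=\rho_\Delta$. There are two quadratic problems in $\mathcal P(\Delta,\mu,L)$, on one tree and with $x^*\neq0$, that have the following property. For every random schedule of rate $p$, every network algorithm and every $t\ge0$, at least one of them satisfies*

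$$\mathbb E\|\tilde x^{(t)}-x^*\|^2\ge(1-\rho)\Big[(1-p\rho)^t-(1-\rho)^n\Big]\|x^*\|^2.\tag{20}$$

*Proof.* Assume $\mu=1$. Put $m=\Delta-1$, $R=m\kappa+1$ and $\sigma=\sigma_\Delta$, and note that $\sigma^2-1=m\kappa^2/(R+\kappa)>0$. Define $q$, $\tau$ and $\theta\in(0,\pi/2)$ by

$$q=\sqrt{1-\rho}=\sqrt{\frac{\sigma-1}{\sigma+1}},\qquad \tau=\frac{q}{\sqrt m},\qquad \tan^2\theta=\frac{R}{\kappa+1}.$$

Then

$$\kappa\Big(\frac1\tau+m\tau\Big)=\frac{2\kappa\sqrt m\,\sigma}{\sqrt{\sigma^2-1}}=2\sqrt{R(\kappa+1)}.$$

The choice of $\theta$ makes $(\kappa+1)\sin^2\theta=R\cos^2\theta$. Therefore

$$1+\kappa\sin^2\theta+m\kappa\cos^2\theta=(\kappa+1)\sin^2\theta+R\cos^2\theta=\kappa\Big(\frac1\tau+m\tau\Big)\sin\theta\cos\theta.\tag{21}$$

Take the rooted tree of depth $n+1$ in which every node of depth at most $n$ has $m$ children. For a parent $i$ and a child $j$, set

$$\phi_{ij}=\begin{cases}\frac{\kappa}{2}(x_i\cos\theta-x_j\sin\theta)^2,& j\text{ has depth at most } n,\\[3pt] \frac{K}{2}x_i^2,& j\text{ has depth } n+1,\end{cases}$$

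where $K=\kappa\cos\theta\,(\cos\theta-\tau\sin\theta)$. Since $\tan^2\theta\le m$, we have $\tau\tan\theta\le q<1$, and so $0\le K\le\kappa$. All edge-potentials are thus convex with $\kappa$-Lipschitz gradients. The two problems have $y=\pm(1+mK)$ at the root and $y=0$ elsewhere.

We claim that $x^*$ equals $\pm\tau^k$ at depth $k\le n$, and zero at depth $n+1$. At this point, the edges from a node of depth $k\le n$ to its children contribute $\pm mK\tau^k$ to the partial derivative of $f$ at that node. The derivative therefore vanishes at the root. For $1\le k\le n$ it equals

$$\pm\tau^k\big[1+\kappa\sin\theta\,(\sin\theta-\tau^{-1}\cos\theta)+mK\big],$$

which is zero by (21). At depth $n+1$ it vanishes trivially. This proves the claim. In particular, depth $k\le n$ contributes $m^k\tau^{2k}=q^{2k}$ to $\|x^*\|^2$.

A node $i$ at depth $k$ can learn the sign only if the $k$ edges from the root to $i$ are active in order, at increasing times. At each iteration the next edge needed is active with probability $p$, independently of the past. Hence $i$ is still uninformed at time $t$ with probability $\Pr(T<k)$, where $T$ is binomial with parameters $t$ and $p$.

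Run both problems with the same schedule and the same random numbers. An uninformed node gives the same output in both, so the average of its two squared errors is at least $(x_i^*)^2$. The expected total error, averaged over the two problems, is therefore at least

$$\mathbb E\sum_{T<k\le n}q^{2k}\ \ge\ \frac{q^2\big(\mathbb E\,q^{2T}-q^{2n}\big)}{1-q^2}.$$

Finally, $\mathbb E\,q^{2T}=(1-p\rho)^t$ and $\|x^*\|^2\le1/(1-q^2)$. This gives (20) when its right-hand side is positive, and otherwise (20) is trivial. ∎

**Corollary 4.1** *Activate one uniformly random edge per iteration. Consider the numbers $r\in(0,1]$ for which some network algorithm satisfies*

$$\mathbb E\|\tilde x^{(t)}-x^*\|^2\le C\,(1-r/|E|)^t\,\|x^*\|^2$$

*for all $t$ and all problems in $\mathcal P(\Delta,\mu,L)$, with $C$ independent of the problem and of $t$. The largest such number is $\rho_\Delta$, and GLiCD with the weights (8) attains it.*

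*Proof.* Theorem 3.2 with $x^0=0$ gives $r=\rho_\Delta$. Conversely, take $t=s|E|$ in (20) for an integer $s$, and let $n\to\infty$. This gives $(1-\rho_\Delta)e^{-\rho_\Delta s}\le Ce^{-rs}$. Letting $s\to\infty$ shows that $r\le\rho_\Delta$. ∎

The corollary concerns guarantees that are uniform in the size of the graph. On a fixed graph, a method with unlimited messages can eventually collect all the data and stop.

## 5. APPLICATION TO THE AVERAGING PROBLEM

Following [3, 15], sensors with measurements $y_i$ can approximate their average by solving (1) with

$$f_i=\tfrac12(x_i-y_i)^2,\qquad f_{ij}=\tfrac{\alpha}{2}(x_i-x_j)^2.\tag{22}$$

On a connected graph, the approximation improves as $\alpha$ grows. Up to a constant, the problem is already in normal form, with $\mu=1$ and $\kappa=2\alpha$. By Theorem 3.2, the exponent is at least $2/(1+\sqrt{2\alpha+1})$ on every graph.

For these potentials, cocoercivity holds with equality, so $S_{ij}=0$ when $\ell=1/L$. With the weights (8), equations (12) and (17) then give

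$$\mathbb E\,W^{(t)}=(1-p\rho_d)^t\,W^{(0)}$$

on every $d$-regular graph. The decay of the energy per sweep is thus known exactly, and it depends only weakly on the degree.

The optimal weights are much smaller than the values $\eta\ge\alpha$ covered by [3]. The experiments there use $\alpha=40$. For their grid, (8) gives $\eta\approx2.51$ at interior nodes, and $\rho_4\approx0.227$. For their complete graph on 20 nodes, it gives $\eta\approx0.48$, and $\rho_{19}\approx0.205$.

### 5.1. Comparison with min-sum and synchronous updating

Randomized GLiCD has an exponent of order $\alpha^{-1/2}$. We now check that the two methods compared in [3] only achieve order $\alpha^{-1}$ in the worst case.

**Proposition 5.1** *Consider (22) on a $\Delta$-regular graph with $\Delta\ge3$.*

*(a) Let all $y_i=1$. Run min-sum from the initial messages $f_{ij}(0,\cdot)$ used in [3], with a random schedule in which each active edge updates both of its messages. Its estimates satisfy*

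$$\mathbb E\|\tilde x^{(t)}-x^*\|^2\ge\tfrac12\,e^{-(2+36pt)/\alpha}\,\|x^*\|^2.$$

*(b) Let the graph be bipartite. If synchronous GLiCD with a common constant weight $\eta\ge0$ converges from every initialization, then some initial error is multiplied at each iteration by a factor greater than $1-1/((\Delta-2)\alpha)$.*

*Proof.* Put $m=\Delta-1$ and $A=(\Delta-2)\alpha$.

(a) Here $x^*=\mathbf 1$. Up to a constant, each message has the form $\frac J2(x-1+\nu)^2$, with $J=\alpha$ and $\nu=1$ initially. With sums over the $m$ incoming messages, the update is

$$J'=\frac{\alpha(1+\sum J)}{\alpha+1+\sum J},\qquad \nu'=\frac{\sum J\nu}{1+\sum J}.$$

If all $J\ge A/m$, then $J'\ge\alpha A/(\alpha+A)=A/m$, so this bound always holds. Hence $\nu'\ge\beta\min\nu$, where $\beta=A/(1+A)\ge e^{-1/A}$. The error $1-\tilde x_i$ obeys the same inequality, with the minimum taken over all messages into $i$.

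By induction, $1-\tilde x_i^{(t)}\ge\beta^{1+H}$. Here $H$ is the greatest length of a walk to $i$ whose edges are active at increasing times up to $t$. A union bound gives

$$\Pr(H\ge k)\le\Delta^k\binom tk p^k\le(e\Delta pt/k)^k.$$

Taking $k=\lfloor6\Delta pt\rfloor+1$ shows that $H\le6\Delta pt$ with probability at least $1/2$. The claim follows from $A\ge\alpha$ and $A\ge\Delta\alpha/3$.

(b) If all estimates have the same error, one iteration multiplies it by $m\eta/(1+m\eta)$. If the errors are equal and opposite on the two sides of the graph, the factor is $m(\eta-2\alpha)/(1+m\eta+2\alpha)$. Convergence requires the second factor to exceed $-1$, that is, $1+2m\eta>2A$. Then $1+m\eta>A$, and the first factor exceeds $1-1/A$. ∎

## 6. CONCLUSION

For problems in normal form, random edge updates remove the need for large feedback weights in the GLiCD algorithm. On the smooth class $\mathcal P(\Delta,\mu,L)$, the weights (8) attain exactly the best worst-case exponent available to any network algorithm, so neither richer messages nor a global clock can improve it.

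Our analysis uses equal activation probabilities and one weight per node. We leave open the optimal exponent for unequal probabilities, and whether Theorem 3.1 survives when non-quadratic self-potentials are kept at the nodes.

## 7. REFERENCES

[1] C. C. Moallemi and B. Van Roy, "Convergence of Min-Sum Message Passing for Convex Optimization," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, pp. 2041–2050, 2010.

[2] Z. Zhang and M. Fu, "Convergence of Message-Passing for Distributed Convex Optimisation with Scaled Diagonal Dominance," arXiv:1904.04465, 2019.

[3] G. Zhang and R. Heusdens, "Generalized Linear Coordinate-Descent Message-Passing for Convex Optimization," in *Proc. ICASSP*, 2012, pp. 2009–2012.

[4] G. Zhang and R. Heusdens, "Linear Coordinate-Descent Message Passing for Quadratic Optimization," *Neural Computation*, vol. 24, 2012.

[5] G. Zhang and R. Heusdens, "Convergence of Generalized Linear Coordinate-Descent Message-Passing for Quadratic Optimization," in *Proc. ISIT*, 2012, pp. 1997–2001.

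[6] K. Ding, M. Maros, and G. Scutari, "A New Decomposition Paradigm for Graph-structured Nonlinear Programs via Message Passing," arXiv:2512.24676.

[7] Q. Lin, Z. Lu, and L. Xiao, "An Accelerated Randomized Proximal Coordinate Gradient Method and its Application to Regularized Empirical Risk Minimization," *SIAM J. Optim.*, vol. 25, no. 4, 2015.

[8] A. Defazio, "A Simple Practical Accelerated Method for Finite Sums," in *Advances in Neural Information Processing Systems*, 2016.

[9] L. Condat and P. Richtárik, "A Simple Linear Convergence Analysis of the Point-SAGA Algorithm," arXiv preprint, 2024.

[10] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, "A Continuized View on Nesterov Acceleration for Stochastic Gradient Descent and Randomized Gossip," arXiv:2106.07644, 2021.

[11] Y. Arjevani and O. Shamir, "Communication Complexity of Distributed Convex Learning and Optimization," in *Advances in Neural Information Processing Systems*, 2015.

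[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal Algorithms for Smooth and Strongly Convex Distributed Optimization in Networks," in *Proc. ICML*, 2017.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] C. C. Moallemi and B. Van Roy, "Consensus Propagation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, pp. 4753–4766, 2006.
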